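# Repeated Corruptions of Supervised Learning Problems: Exact Rates and Mitigation without Knowing the Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study supervised learning when one unknown Markov kernel corrupts the data distribution at every time step. The learner sees one example from each of the first $n$ distributions and must predict well on the next. It knows only the type of the corruption, and no small-drift or mixing assumption is made. First, we find the exact order of the minimax excess risk for every one-step type in the taxonomy of Iacovissi, Lu and Williamson. With $K$ labels and VC dimension $d$, arbitrary label corruption has rate $K^{3/2}\log n\sqrt{d/n}$. Arbitrary attribute corruption is unlearnable, but has rate $\sqrt d\,n^{-1/4}\log^{3/4}n$ if each point is left alone with probability one half. Second, we characterize the risk for attribute corruptions built from any prescribed set of Markov chains. A gap appears: either learning is impossible, or it is possible at rate $n^{-1/4}$ up to logarithms. Third, we give a loss correction that is optimal for these families and uses neither the kernel nor the clean distribution.

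**Keywords:** learning theory, Markov kernels, Markovian corruption, concept drift, loss correction

## 1 Introduction

Data age. Labels are revised, records are re-encoded, and the mechanisms responsible keep running while a sample is collected. Iacovissi, Lu and Williamson (2026) argue that data should therefore be treated as a process. They model one step of it by a Markov kernel, sort kernels into types, and derive a loss correction for each type. Their corrections need the kernel, work with distributions instead of samples, and concern a single step. They list all three restrictions as directions for future work, and they point to chains of kernels as a model of concept drift.

We remove the three restrictions together for the following question.

> *If the same unknown corruption acts at every step, does its type alone allow a learner to keep up with the data, and at what rate?*

The target here is the current distribution, since one unknown corruption can already erase the original one. Table 1 gives the answer.

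**Table 1.** Order of the minimax excess risk (Theorem 3). The kernel $\tau$ produces the new attribute and $\lambda$ the new label. The lazy version of a corruption acts with probability one half.

| | Corruption type | Arbitrary | Lazy |
|---|---|---|---|
| I | $\lambda\colon Y\rightsquigarrow Y$ or $X\rightsquigarrow Y$ alone; $\tau\colon Y\rightsquigarrow X$, alone or with any $\lambda$ | $\sqrt{d/n}$ | $\sqrt{d/n}$ |
| II | $\lambda\colon X\times Y\rightsquigarrow Y$ alone | $K^{3/2}\log n\,\sqrt{d/n}$ | $K^{1/2}\log n\,\sqrt{d/n}$ |
| III | $\tau\colon X\rightsquigarrow X$ or $X\times Y\rightsquigarrow X$, alone or with any $\lambda$; all joint kernels | $1$ | $\sqrt d\,n^{-1/4}\log^{3/4}n$ |

### 1.1 Motivations, Approach, and Contributions

A kernel $\kappa$ on a continuous space cannot be estimated from one example per step. Our approach is to find weights $w_t$ such that $\sum_{t<n}w_t\kappa^t$ is close to $\kappa^n$ for *all* kernels of a type at once. The size of these weights is governed by how many frequencies the type can sustain for $n$ steps.

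**C1 A quantitative typology.** Table 1 attaches an exact rate to each type, including its logarithmic factors. In row II the dependence on $K$ is also exact. This rests on a bound for approximate eigenvalues of stochastic matrices (Proposition 6).

**C2 A characterization of learnability, and a gap.** For attribute corruptions built from an arbitrary set of Markov chains, a single function on the unit circle determines the minimax risk up to logarithms (Theorem 2). The exponent of $1/n$ can be any number in $[1/4,1/2]$. A slower rate is impossible unless learning fails altogether.

**C3 Mitigation without the kernel.** For these families, and for rows II and III, minimizing an empirical risk with signed time weights is minimax optimal up to absolute constants.

## 2 Technical Background

### 2.1 Markov Kernels

Let $X$ be an uncountable standard Borel space and $Y=\{1,\dots,K\}$ with $K\ge2$. A Markov kernel $\kappa$ acts on distributions by $P\mapsto P\kappa$, and on bounded complex functions by $\kappa f(v)=\int f(v')\,\kappa(v,dv')$. We write $\|\cdot\|$ for the supremum norm and its operator norm.

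A *one-step corruption* $\tau\otimes\lambda$ draws the new attribute from $\tau$ and the new label from $\lambda$, independently given the old pair. Its *type* records which coordinates each factor may read. A factor acts *alone* if the other is the identity. A kernel is *lazy* if it has the form $(I+\kappa')/2$ for a Markov kernel $\kappa'$.

We also allow finer prior knowledge than a type. Let $\mathfrak S$ be any nonempty set of stochastic matrices on finite or countable state spaces. The family $\mathcal A(\mathfrak S)$ consists of the attribute corruptions $\tau\colon X\rightsquigarrow X$, acting alone, that are a copy of a member of $\mathfrak S$ on each of finitely many disjoint subsets of $X$ and fix all other points. The learner thus knows which dynamics can occur, but not where.

The unit circle $\mathbb T$ carries its uniform probability measure, written $|\cdot|$. The letters $c,C$ denote positive absolute constants, and $C_K$ depends only on $K$.

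### 2.2 Supervised Learning under Repeated Corruption

Fix a family $\mathcal K$ of kernels on $X\times Y$ and an integer $n\ge2$. Nature chooses $P_0$ and $\kappa\in\mathcal K$, and sets $P_t=P_0\kappa^t$. The learner observes independent examples $\mathsf Z_t\sim P_t$ for $0\le t<n$.

Let $\mathcal H$ be a class of classifiers with losses $\ell_h(x,y)=\mathbf 1\{h(x)\ne y\}$. We assume that the loss class has VC dimension $d\ge2$ and satisfies the usual measurability conditions. The minimax excess risk is

$$\mathcal E_n=\inf_{\hat h}\ \sup_{P_0,\ \kappa\in\mathcal K}\Big(\mathbb E\,P_n\ell_{\hat h}-\inf_{h\in\mathcal H}P_n\ell_h\Big).$$

The learner may randomize and may output any classifier. Our upper bounds use outputs in $\mathcal H$.

For lower bounds we ask that $\mathcal H$ be *full*: there are $d$ disjoint uncountable Borel sets such that $\mathcal H$ realizes every assignment of the labels $1,2$ to them. Halfspaces in $\mathbb R^{d-1}$ are full, and so are histogram classifiers with $d$ uncountable cells.

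For $w=(w_0,\dots,w_{n-1})\in\mathbb R^n$, define

$$p_w(u)=u^n-\sum_{t<n}w_tu^t,\qquad B(w)=\sup_{\kappa\in\mathcal K}\|p_w(\kappa)\|,\qquad \Omega_n=\inf_w\big(B(w)+\sqrt d\,\|w\|_2\big).$$

We use the standard bound

$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_{t<n}w_t\big(\ell_h(\mathsf Z_t)-P_t\ell_h\big)\Big|\le C\sqrt d\,\|w\|_2. \tag{1}$$

It follows from symmetrization, Dudley's entropy integral and the VC covering bound (van der Vaart and Wellner, 1996, Sections 2.2, 2.3 and 2.6). The covering bound is applied to the measure with mass $w_t^2/\|w\|_2^2$ at $\mathsf Z_t$.

## 3 A Taxonomy of Repeated Corruptions

### 3.1 The Profile of a Family and the Main Theorems

**Definition 1.** For $z\in\mathbb T$, let

$$\gamma_\kappa(z)=\inf_{\|f\|=1}\|\kappa f-zf\|,\qquad \gamma(z)=\inf_{\kappa\in\mathcal K}\gamma_\kappa(z),\qquad E_\delta=\{z\in\mathbb T:\gamma(z)\le\delta\}.$$

The **profile** of $\mathcal K$ is $\psi(\delta)=|E_\delta|$.

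The set $E_\delta$ collects the frequencies at which some statistic of the data can oscillate for about $1/\delta$ steps. It is the part of the family's pseudospectrum (Trefethen and Embree, 2005) that lies on the circle.

**Theorem 2 (Characterization and gap).** *For every family $\mathcal K$,*

$$\mathcal E_n\le C\,\Omega_n,\qquad \Omega_n\le C\sqrt{d\,\log n\;\psi\Big(\frac{20\log n}{n}\Big)}.$$

*If $\mathcal K=\mathcal A(\mathfrak S)$ and $\mathcal H$ is full, then also*

$$\mathcal E_n\ge c\,\Omega_n,\qquad \Omega_n\ge c\min\Big\{1,\sqrt{d\,\psi\Big(\frac1{4n}\Big)}\Big\},$$

*and exactly one of the following holds:*

1. *$\gamma\equiv0$, and $\mathcal E_n\ge c$ for every $n$;*
2. *$\gamma\not\equiv0$, and $\mathcal E_n\le C(\max\gamma)^{-3/4}\sqrt d\,n^{-1/4}\log^{3/4}n$ for every $n$.*

**Theorem 3 (Exact rates).** *Let $\mathcal H$ be full. Let $\mathcal K$ consist of all corruptions of one type in Table 1, or of their lazy versions. Assume $n\ge d$ in row I, $n\ge K^6d^2$ in row II, and $n\ge d^3$ in row III. Then $\mathcal E_n$ equals the table entry up to constant factors. The constants are absolute, except that the upper constant in row I depends on $K$.*

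The rest of this section computes profiles. Section 4 proves the lower bounds, and Section 5 constructs the learner and completes both proofs.

We need three elementary facts.

First, $\gamma$ is $1$-Lipschitz and invariant under conjugation, and $\gamma(1)=0$. Hence $\gamma\le2$ and $\psi(\delta)\ge\min\{1,\delta/\pi\}$.

Second, if $\kappa$ acts separately on disjoint blocks, then $\|p_w(\kappa)\|$ is the supremum, and $\gamma_\kappa$ the infimum, of the corresponding quantities for the blocks. In particular, label corruptions have the same $B$ and $\gamma$ as the set of $K\times K$ stochastic matrices. Likewise, $\mathcal A(\mathfrak S)$ has the same $B$ and $\gamma$ as $\mathfrak S$. The fixed points add nothing, as testing on constant functions shows.

Third, let $\kappa=(1-r)I+r\kappa'$ with $0\le r\le1/2$, and suppose $\gamma_\kappa(e^{i\theta})\le\delta$. Then $|e^{i\theta}-(1-r)|\le r+\delta$, and squaring gives

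$$1-\cos\theta\le2r\delta+\delta^2. \tag{2}$$

So the family of all lazy kernels has $\psi(\delta)\le C\sqrt\delta$.

### 3.2 A Gap among Profiles

The next lemma is a quantitative form of the cyclicity of the peripheral spectrum of a Markov operator (Lotz, 1968). The resulting gap is in the spirit of the zero-two law of Ornstein and Sucheston (1970).

**Lemma 4.** *For every Markov kernel $\kappa$, $z\in\mathbb T$ and integer $k\ge1$, we have $\gamma_\kappa(z^k)\le16k^2\gamma_\kappa(z)$.*

*Proof.* Take $\delta>\gamma_\kappa(z)$ and $f$ with $\|f\|=1$ and $\|\kappa f-zf\|\le\delta$. We show that $\gamma_\kappa(z^k)\le16k^2\delta$. This is trivial unless $N=\lfloor1/(2k^2\delta)\rfloor\ge1$.

After multiplying $f$ by a unit scalar, there is a point $v$ at which $f(v)$ is real and at least $1-\delta$. Since $\|\kappa^tf-z^tf\|\le t\delta$, we get $\operatorname{Re}\big(\bar z^{t}\kappa^tf(v)\big)\ge1-(t+1)\delta$.

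The inequality $1-\operatorname{Re}u^k\le k^2(1-\operatorname{Re}u)$ holds on $\mathbb T$, and hence on the unit disc by the maximum principle. Apply it to $u=\bar z^tf$ and integrate against $\kappa^t(v,\cdot)$. For $t<N$ this gives

$$\operatorname{Re}\big(\bar z^{kt}\,\kappa^t(f^k)(v)\big)\ge1-k^2(t+1)\delta\ge\tfrac12 .$$

So $F=\sum_{t<N}\bar z^{kt}\kappa^t(f^k)$ has norm at least $N/2$, while $\|\kappa F-z^kF\|\le2$ by telescoping. Thus $\gamma_\kappa(z^k)\le4/N\le16k^2\delta$. ∎

**Proposition 5.** *If $\max\gamma=2g>0$, then $\psi(\delta)\le Cg^{-3/2}\sqrt\delta$ for all $\delta>0$.*

*Proof.* Let $\gamma(z_0)=2g$ and $M=\lfloor\sqrt{g/(16\delta)}\rfloor$. The claim is trivial if $M=0$. Let $z=e^{2\pi i\alpha}\in E_\delta$. By Lemma 4, $\gamma(z^k)\le g$ for $k\le M$, so these powers are at angular distance at least $g$ from $z_0$.

Dirichlet's theorem gives a reduced fraction $j/q$ with $q\le M$ and $|q\alpha-j|\le1/M$. Every $q$-th root of unity is then within angle $2\pi/M$ of one of $z,\dots,z^q$. One of these powers is therefore within angle $\pi/q+2\pi/M\le3\pi/q$ of $z_0$, which forces $q\le3\pi/g$. For each $q$, the admissible $\alpha$ have measure at most $2/M$. Hence $\psi(\delta)\le6\pi/(gM)$. ∎

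### 3.3 The Profile of Label Corruption

Dmitriev and Dynkin (1946) and Karpelevich (1951) located the eigenvalues of stochastic matrices by means of invariant polygons. We use their polygons to control approximate eigenvalues, which can be far from exact ones.

**Proposition 6.** *Let $S$ be a $K\times K$ stochastic matrix, and let $z=e^{i\theta}$, $|\theta|\le\pi$, satisfy $\gamma_S(z)\le\delta$.*

1. *Some integer $1\le k\le3K$ satisfies $|1-z^k|\le CK^{5/2}\delta$.*
2. *The point $z$ lies in a set of measure at most $CK^3\delta$ that does not depend on $S$.*
3. *If $S$ is lazy, then $|\theta|\le CK\delta$.*

*Hence label corruptions have $\psi(\delta)\le CK^3\delta$, and lazy ones have $\psi(\delta)\le CK\delta$.*

*Proof.* Choose $f$ with $\|f\|=1$ and $\|Sf-zf\|\le\delta$. Let $\Pi$ be the convex hull of $0$ and the values of $f$. The values of $Sf$ lie in $\Pi$, so every point of $z\Pi$ is within $\delta$ of $\Pi$.

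The polygon has at most $K+1$ edges, where a segment counts as two. Denote their lengths by $l_j$ and their outer normals by $e^{i\varphi_j}$. Put $m_k=\sum_jl_je^{-ik\varphi_j}$. The perimeter $m_0$ is at least $2$, and $\sum_jl_j^2\ge m_0^2/(K+1)$.

Let $\sigma$ be the support function of $\Pi$, as a function of the angle, and put $\hat\sigma(k)=\int_0^{2\pi}\sigma(\varphi)e^{-ik\varphi}d\varphi$. The function $\sigma(\varphi)+\delta-\sigma(\varphi-\theta)$ is nonnegative and has integral $2\pi\delta$. So $|\hat\sigma(k)|\,|1-z^k|\le2\pi\delta$ for $k\ge1$.

Between consecutive normals $\sigma''+\sigma=0$, and $\sigma'$ jumps by $l_j$ at $\varphi_j$. Hence $m_k=(1-k^2)\hat\sigma(k)$, and

$$\frac{|m_k|}{m_0}\,|1-z^k|\le\pi k^2\delta. \tag{3}$$

Let $M=2(K+1)\le3K$. The Fejér kernel $F_M(x)=\sum_{|k|<M}(1-|k|/M)e^{ikx}$ is nonnegative and $F_M(0)=M$. Therefore

$$m_0^2+2\sum_{k=1}^{M-1}|m_k|^2\ge\sum_{j,j'}l_jl_{j'}F_M(\varphi_j-\varphi_{j'})\ge M\sum_jl_j^2\ge2m_0^2. \tag{4}$$

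Some $1\le k<M$ thus has $|m_k|/m_0\ge(2M)^{-1/2}$, and (3) gives claim 1.

For claim 2 we may assume $\delta>0$. Put $s=\pi M^2\delta$. By (3), (4) and $|m_k|\le m_0$,

$$\sum_{k=1}^{M-1}\min\Big\{1,\frac{s^2}{|1-z^k|^2}\Big\}\ge\frac12 .$$

Each summand has integral at most $s$ over $\mathbb T$. By Markov's inequality, such points $z$ have measure at most $2Ms\le CK^3\delta$.

For claim 3 we may assume $\delta\le1/2$ and $\theta\ge0$. By (2), $1-\cos\theta\le2\delta$, so $\theta\le\pi/2$. Let edge $j$ run counterclockwise from the vertex $v_j$ to $v_{j+1}$, and put $b_j=\langle iv_j,e^{i\varphi_j}\rangle$, using the Euclidean inner product of the plane.

Since $\langle(z-1)v_j,e^{i\varphi_j}\rangle\le\delta$ and $|v_j|\le1$, we have $b_j\sin\theta\le3\delta$. Also $|v_{j+1}|^2-|v_j|^2=l_j^2-2l_jb_j$, and these differences sum to zero. Thus $\sin\theta\sum_jl_j^2\le6\delta m_0$, which gives $\sin\theta\le3(K+1)\delta$. ∎

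Exact eigenvalues will show that these bounds are sharp. Let $\Pi_m$ be the convex hull of the $m$-th roots of unity, with $m\ge3$. Every point of $\Pi_m$ is an eigenvalue of a circulant stochastic matrix of size $m$. At angle $\theta\in[0,2\pi/m]$ from a vertex, the boundary of $\Pi_m$ has modulus

$$\big(\cos\theta+\tan(\pi/m)\sin\theta\big)^{-1}\ge e^{-6\theta/m}. \tag{5}$$

**Example 7 (Every exponent between $1/4$ and $1/2$ occurs).** Fix $\beta\ge0$. Let $\mathfrak S$ contain, for each $m\ge4$, the chains that advance along an $m$-cycle with probability $r\le m^{-\beta}/2$ and otherwise stay put. For small $\delta$, put $\mu=\delta^{-1/(2+\beta)}$.

By (2) and Proposition 6, a point $e^{i\theta}\in E_\delta$ has

$$|\theta|\le C\sup_m\min\{m\delta,\ \sqrt{m^{-\beta}\delta}+\delta\}\le C\mu\delta .$$

Conversely, take $m=\lceil\mu\rceil$. The eigenvalues $1+r(e^{2\pi i/m}-1)$ lie on an edge of $\Pi_m$, and their arguments cover $[0,cm^{-1-\beta}]$. By (5), $E_\delta$ contains an arc whose length is of order $\mu\delta$.

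So $\psi(\delta)$ has order $\delta^{(1+\beta)/(2+\beta)}$. Theorem 2 then gives the rate $n^{-(1+\beta)/(4+2\beta)}$, up to logarithms. The one-state chain gives the exponent $1/2$.

## 4 Consequences of Repeated Corruption: Lower Bounds

### 4.1 Reduction to Time Weights

We combine the duality of Donoho (1994) with Assouad's argument. The learner sees attributes as well as losses, so the construction must hide which chain each attribute belongs to.

**Lemma 8.** *Let $\mathcal H$ be full.*

1. *If $\mathcal K=\mathcal A(\mathfrak S)$, then $\mathcal E_n\ge c\,\Omega_n$. The proof uses only sequences in which the label is a fixed function of the attribute.*
2. *If $\mathcal K$ consists of all label corruptions, or all lazy ones, then $\mathcal E_n\ge c\inf_w\big(B(w)/(2K)+\sqrt d\,\|w\|_2\big)$.*

*Proof.* **A signal that is small before time $n$.** Let $\mathcal C\subset\mathbb R^{n+1}$ be the convex hull of the sequences $(S^t\phi(v))_{t\le n}$, where $v$ is any state of $S$.

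- In case 1, $S\in\mathfrak S$ and $\phi$ is any function with values $\pm1$.
- In case 2, $S$ is any admissible label matrix and $\phi=\mathbf 1_{\{1\}}-\mathbf 1_{\{2\}}$.

In both cases $\mathcal C=-\mathcal C$. Put $B'(w)=\sup_{a\in\mathcal C}(a_n-\sum_{t<n}w_ta_t)$. In case 1, $B'=B$.

In case 2, permuting labels shows that two entries in a row of $p_w(S)$ differ by at most $B'(w)$. The row sums equal $p_w(1)$, and taking $S=I$ gives $|p_w(1)|\le B'(w)$. Hence $B\le2KB'$.

The minimax theorem, applied on the compact convex set $\overline{\mathcal C}$, gives

$$V:=\inf_w\big(B'(w)+\sqrt d\,\|w\|_2\big)=\max\Big\{a_n:\ a\in\overline{\mathcal C},\ \sum_{t<n}a_t^2\le d\Big\}.$$

It suffices to prove $\mathcal E_n\ge cV$, and we may assume $V>0$. Dividing a maximizer by $20$ and approximating, we obtain a finite convex combination

$$a_t=\sum_j\alpha_j\,S_j^t\phi_j(v_j),\qquad a_n\ge\frac V{40},\qquad\sum_{t<n}a_t^2\le\frac d{100}.$$

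**Planting the signal.** Let $D=\lfloor d/2\rfloor$. Arrange $2D$ of the shattered sets in pairs $U_i^+,U_i^-$, and equip them with atomless distributions $\nu_i^\pm$. Fix signs $s\in\{\pm1\}^D$. For each $i$ we plant $M$ independent copies of the following structure, each of total mass $1/(DM)$. All locations are drawn independently, so they are almost surely distinct.

In case 1, consider each $j$ and each label $y\in\{1,2\}$. Draw a location for every state $v$ of $S_j$ from $\nu_i^e$, where $e=(-1)^{y-1}s_i\phi_j(v)$. Let $\tau$ move among these locations according to $S_j$. Start a fraction $\alpha_j/2$ of the copy's mass at the location of $v_j$, with label $y$.

In case 2, draw one location from $\nu_i^+$ for each $j$, and give it a fraction $\alpha_j/3$ of the copy's mass. Its label starts at $v_j$ and evolves by $S_j$, with labels $1$ and $2$ interchanged if $s_i=-1$. Draw two more locations from $\nu_i^+$, each with a fraction $1/3$, whose labels stay equal to $1$ and $2$.

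The kernel is the identity elsewhere, and it belongs to $\mathcal K$.

**Averaging over locations.** Let $\bar P_t^s$ be the average of $P_t$ over the locations. Add a test point $\mathsf Z_n\sim P_n$ to the sample. The copy indices of the $n+1$ points are independent and uniform on $\{1,\dots,M\}$. Conditionally on their being distinct, the points are independent with laws $\bar P_t^s$. Their joint law is thus within $(n+1)^2/M$ of $\bigotimes_{t\le n}\bar P_t^s$ in total variation.

Under $\bar P_t^s$, the attribute marginal does not depend on $s$. On $U_i^+\cup U_i^-$, labels $1$ and $2$ each have conditional probability at least that of any other label, and together at least $2/3$. Their probabilities differ by $|a_t|$ in case 1 and by $|a_t|/3$ in case 2, and flipping $s_i$ interchanges them.

By fullness, $\mathcal H$ contains a Bayes classifier $h_s$ for $\bar P_n^s$. Comparing the learner with $h_s$ and letting $M\to\infty$, it remains to bound the average excess risk in the product model, with $s$ uniform.

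Flipping one sign moves $\bar P_t^s$ by squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dP'})^2\le2a_t^2/D$. These distances sum to at most $0.06$ over $t<n$, so the two sample laws are within $1/4$ in total variation. For any classifier, the excess risks on the $i$-th pair under the two signs are nonnegative and add up to at least $a_n/(3D)$. The average excess risk is therefore at least

$$D\cdot\frac12\cdot\frac34\cdot\frac{a_n}{3D}=\frac{a_n}8 .\qquad ∎$$

### 4.2 How Large the Weights Must Be

**Lemma 9.** *For any family, $B(w)\le1/4$ implies $\|w\|_2\ge\frac25\sqrt{\psi(1/(4n))}$.*

*Proof.* Put $W_k(z)=\sum_{k\le t<n}w_tz^t$. For $z\in\mathbb T$, polynomial division gives

$$p_w(u)-p_w(z)=(u-z)\sum_{k<n}q_k(z)u^k,\qquad|q_k(z)|\le1+|W_{k+1}(z)|.$$

Let $z\in E_{1/(4n)}$. Substitute $u=\kappa$ and apply the identity to unit vectors $f$, choosing $\kappa$ and $f$ so that $\|\kappa f-zf\|$ tends to $\gamma(z)$. We obtain

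$$1-|W_0(z)|\le|p_w(z)|\le\frac14+\frac1{4n}\sum_{k=1}^n\big(1+|W_k(z)|\big).$$

So $|W_0|+\frac1{4n}\sum_{k=1}^n|W_k|\ge\frac12$ on $E_{1/(4n)}$. By Parseval's identity, the left side has $L^2(\mathbb T)$ norm at most $\frac54\|w\|_2$. ∎

The exact logarithms need a second estimate. It uses the Jensen-formula argument of Szegő's prediction theory.

**Lemma 10.** *Let $A\subset\mathbb T$ have positive measure, let $0<b<1$, and put $\eta=\log(1/b)/(4n)$. Suppose $|p_w(e^{-u}z)|\le b$ for all $z\in A$ and real $u\ge\eta$. Then*

$$\|w\|_2^2\ge|A|\Big(\frac16\log\frac1b-1\Big).$$

*Proof.* Write $a=|A|$ and $s=\|w\|_2^2/a$. On the strip $0\le\operatorname{Re}\zeta\le\pi/2$, put $u(\zeta)=\eta(2\sin\zeta-1)$. Let $\Phi(\zeta)\in L^2(A)$ be the function $z\mapsto p_w(e^{-u(\zeta)}z)$. Then $\Phi$ is analytic.

Throughout the strip $\operatorname{Re}u\ge-\eta$. Parseval's identity therefore gives

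$$\|\Phi\|_{L^2(A)}\le e^{n\eta}(\sqrt a+\|w\|_2)=b^{-1/4}\sqrt a\,(1+\sqrt s).$$

On the right boundary, $u$ is real and at least $\eta$, so $\|\Phi\|_{L^2(A)}\le b\sqrt a$. Hadamard's three-lines theorem at $\zeta=\pi/6$, where $u=0$, yields

$$\frac1a\int_A|p_w|^2\le b^{1/3}(1+\sqrt s)^{4/3}.$$

Since $p_w$ is monic, $\int_{\mathbb T}\log|p_w|^2\ge0$. Use concavity of the logarithm on $A$, the bound $\log x\le x-1$ off $A$, and $\int_{\mathbb T}|p_w|^2=1+as$. This gives

$$0\le a\Big(\frac13\log b+\frac43\log(1+\sqrt s)\Big)+a(s+1).$$

Hence $\frac13\log(1/b)\le2(s+1)$. ∎

**Proposition 11.** *The lower bounds of Theorem 3 hold for both entries of row II. The lazy entry of row III is a lower bound for $\mathcal A(\mathfrak S)$ when $\mathfrak S$ is the set of all finite lazy matrices.*

*Proof.* Let $\varrho$ be the table entry. We show that, for every $w$, the expression minimized in Lemma 8 is at least $c\varrho$.

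If $n$ is bounded by an absolute constant, then so are $d$, $\varrho$ and, in row II, $K$. The claim then follows from $B(w)\ge|p_w(1)|\ge1-\sqrt n\,\|w\|_2$.

Now let $n$ be large. We may assume that the expression is at most $\varrho$. The hypotheses on $n$ then give $B(w)\le2n^{-1/12}\log n$. The same bound holds for $|p_w|$ at every eigenvalue of an admissible matrix. Put $b=n^{-1/30}$ and $\eta=\log n/(120n)$. In each case we exhibit a set $A$ as in Lemma 10.

*Arbitrary label corruption, $K\ge4$.* There are at least $cK^2$ roots of unity whose order $m$ lies in $(K/2,K]$, by the standard asymptotics for sums of Euler's totient. They are at angular distance at least $2\pi/K^2$ from one another. Let $A$ be the union of the arcs of angular radius $K\eta/12$ around them. These arcs are disjoint because $\eta\le K^{-3}$, so $|A|\ge cK^3\eta$. By (5), $e^{-u}z$ lies in the corresponding $\Pi_m$ whenever $z\in A$ and $u\ge\eta$.

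*Lazy label corruption with $K\ge4$, and lazy attribute corruption.* For even $m\ge4$, every point of $(1+\Pi_m)/2$ is an eigenvalue of a lazy matrix of size $m$. This convex set contains $0$, $1$ and $(1+e^{\pm2\pi i/m})/2$. It therefore contains the part of $\Pi_m$ with argument in $[-\pi/m,\pi/m]$. By (5) we may take

$$A=\{e^{i\theta}:|\theta|\le\min(m\eta/6,\ \pi/m)\}.$$

For labels, $m=2\lfloor K/2\rfloor$ gives $|A|\ge cK\eta$. For attributes, $m=2\lceil\eta^{-1/2}\rceil$ gives $|A|\ge c\sqrt\eta$.

*Label corruption, lazy or not, with $K\le3$.* Every point of $[0,1]$ is an eigenvalue of a lazy two-label matrix, so $|p_w(e^{-u})|\le B(w)$ for real $u\ge0$. For $\operatorname{Re}u\ge0$ we have $|p_w(e^{-u})|\le1+\sqrt n\,\|w\|_2\le C\log n$. The three-lines theorem in the variable $\log u$ gives

$$|p_w(e^{-u})|\le Cn^{-1/24}\log n\le b\qquad\text{for }|\arg u|\le\pi/4 .$$

We may thus take $A=\{e^{i\theta}:|\theta|\le\eta\}$.

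In every case, Lemma 10 gives $d\,\|w\|_2^2\ge c\,d\,|A|\log n\ge c\varrho^2$. ∎

## 5 Loss-correction Approaches to Repeated Corruption

### 5.1 Existing Work on Learning under Drift

The classical theory assumes that consecutive distributions are within $\Delta$ in total variation. The optimal excess risk under that assumption has order $(d\Delta)^{1/3}$ (Barve and Long, 1997; Long, 1999), and $\Delta$ need not be known (Mazzetto and Upfal, 2023). A lazy kernel can have $\Delta$ of order $n^{-1/2}$ at time $n$, so this theory gives $n^{-1/6}$ where Table 1 has $n^{-1/4}$. For label corruption $\Delta$ can equal one, and it gives nothing.

Weighted risk minimization is used for linear drift by Freund and Mansour (1997). It is analyzed more generally by Kuznetsov and Mohri (2015) and Brock and Nagler (2026), whose bounds contain a drift term that remains to be controlled. Lampert (2015) predicts the next distribution by estimating an evolution operator.

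Closest to our method are filters that predict a linear system without identifying it. Goldenshluger and Nemirovski (1997) treat systems of bounded order. Hazan, Singh and Zhang (2017) and Marsden and Hazan (2025) treat spectra on or near the real line. Here the order is infinite and the operators need not be diagonalizable.

### 5.2 A Correction That Does Not Use the Kernel

We replace the loss of the example seen at time $t$ by $w_t\ell_h$, and output

$$\hat h\in\arg\min_{h\in\mathcal H}\sum_{t<n}w_t\,\ell_h(\mathsf Z_t).$$

By the data processing equality of Iacovissi, Lu and Williamson (2026), $P_t\ell_h=P_0(\kappa^t\ell_h)$. The bias of the corrected risk is therefore $|P_0(p_w(\kappa)\ell_h)|\le B(w)$. With (1), the expected excess risk is at most $2B(w)+C\sqrt d\,\|w\|_2$. Hence

$$\mathcal E_n\le C\,\Omega_n. \tag{6}$$

**Proposition 12.** *For every family, $\Omega_n\le C\sqrt{d\log n\;\psi(20\log n/n)}$.*

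*Proof.* Put $L=\lceil2\log n\rceil$, $\delta=L/n$ and $\Theta=40\pi L\,\psi(5\delta)$. Since $5\delta\le20\log n/n$, it suffices to show $\Omega_n\le C\sqrt{d\Theta}$. If $\Theta>1$, take $w=0$. Assume from now on that $\Theta\le1$.

**The weights.** Let $\omega_1,\dots,\omega_J$ be a maximal subset of $E_{4\delta}$ with pairwise angular distances at least $\delta$. The open arcs of angular radius $\delta/2$ around these points are disjoint and lie in $E_{5\delta}$. So $J\delta\le2\pi\psi(5\delta)$. With $\beta=20\delta$ we get $\beta JL\le\Theta$, and in particular $\beta\le1/2$. Define

$$G(u)=\prod_{j=1}^J\Big(\frac{u-\omega_j}{u-(1-\beta)\omega_j}\Big)^{L}=1-\sum_{k\ge1}g_ku^{-k},\qquad w_{n-k}=\operatorname{Re}g_k\quad(1\le k\le n).$$

**Their norm.** Put $\rho=1-\beta$ and $r=1-\beta/2$. On the circle $|u|=r$,

$$|u-1|^2-|u-\rho|^2=2\beta(r-\operatorname{Re}u),\qquad|u-\rho|^2\ge2\rho(r-\operatorname{Re}u).$$

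So $|u-1|/|u-\rho|\le\rho^{-1/2}\le e^\beta$ there. By the maximum principle the same holds for $|u|\ge r$. After rotation, this bounds each of the $JL$ factors of $G$. Hence $|G|\le e^\Theta$ for $|u|\ge r$, and Parseval's identity gives

$$\|w\|_2^2\le e^{2\Theta}-1\le7\Theta .$$

**Their bias.** Let $\Gamma$ be the closed curve $\{R(z)z:z\in\mathbb T\}$, where

$$R(z)=\max\big\{1-\delta,\ \min\{1+\delta,\ 1+3\delta-\gamma(z)\}\big\}.$$

Since $R$ is $1$-Lipschitz, $\Gamma$ has length at most $5\pi$. It encloses the poles of $G$.

Fix $\kappa\in\mathcal K$. On and outside $\Gamma$, the resolvent $(u-\kappa)^{-1}$ exists and has norm at most $1/\delta$. For $|u|\ge1+\delta$ this follows from the Neumann series. Otherwise $z=u/|u|$ satisfies $|u-z|\le\delta$ and $\gamma(z)>2\delta$. A spectral point on $\mathbb T$ lies on the boundary of the spectrum and so is an approximate eigenvalue. Thus $z-\kappa$ is invertible, with inverse of norm at most $1/(2\delta)$. A Neumann series around $z$ now gives the bound at $u$.

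Next, $|u^nG(u)|\le e^{1-L}$ at every point $u=R(z)z$ of $\Gamma$:

- If $z\notin E_{4\delta}$, then $|u|^n=(1-\delta)^n\le e^{-L}$ and $|G(u)|\le e$.
- If $z\in E_{4\delta}$, then $|u-\omega_j|\le2\delta$ for some $j$, so $|u-\rho\omega_j|\ge18\delta$. Hence $|u^nG(u)|\le e^L\cdot9^{-L}\cdot e\le e^{1-L}$.

Deforming $\Gamma$ to the circle $|u|=2$ and multiplying Laurent series gives

$$\kappa^n-\sum_{k=1}^ng_k\kappa^{n-k}=\frac1{2\pi i}\oint_\Gamma u^nG(u)\,(u-\kappa)^{-1}\,du .$$

The right side has norm at most $\frac52e^{1-L}/\delta\le7/n$. Since $\kappa$ is real, the same bound holds with the $g_k$ replaced by their conjugates, and hence by their real parts. So $B(w)\le7/n$. Finally $\Theta\ge\beta\ge1/n$, so $B(w)+\sqrt d\,\|w\|_2\le C\sqrt{d\Theta}$. ∎

The weights depend only on $\mathcal K$ and $n$. They work unchanged for any $[0,1]$-valued loss class of pseudo-dimension $d$, since (1) remains valid. They also work if the chain runs on a hidden space and is observed through another fixed unknown kernel, since that kernel has norm one.

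### 5.3 Proofs of the Main Theorems

*Proof of Theorem 2.* The upper bounds are (6) and Proposition 12. The lower bounds follow from Lemmas 8 and 9. If $\gamma\equiv0$, then $\psi\equiv1$, which gives the first alternative. Otherwise, Proposition 5 and the upper bound give the second. ∎

*Proof of Theorem 3.* In row II, the upper bounds follow from Theorem 2 and Proposition 6. The lower bounds are in Proposition 11.

In row III, the lazy upper bound follows from Theorem 2 and (2), and the other is trivial. Suppose first that $\tau\colon X\rightsquigarrow X$ acts alone. The lazy lower bound is then in Proposition 11. For the other one, take $\mathfrak S$ to be all cyclic permutations. Roots of unity are dense in $\mathbb T$, so $\gamma\equiv0$ and Theorem 2 applies.

In these hard instances the label is a fixed function of the attribute. The identity on labels can therefore be replaced by a kernel $\lambda\colon X\rightsquigarrow Y$ without changing any $P_t$. This covers every type in row III.

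In row I, the upper bound is Proposition 13 in the appendix. For the lower bound, apply Lemmas 8 and 9 with $\mathfrak S$ consisting of the one-state chain. They give $c\sqrt{d/n}$ using constant sequences $P_t=P$ whose label is a function of the attribute. Such a $P$ is invariant under $\tau\otimes\lambda$ when $\tau$ is the identity or the law of the attribute given the label, and $\lambda$ is the identity or the labeling function. Every type in row I contains such a kernel, and its lazy version also preserves $P$. ∎

## 6 Conclusions

The type of a repeated corruption determines how well one can learn under it, even when the kernel is unknown.

- Label corruption is always learnable. Letting it depend on both the instance and the label costs exactly one factor $\log n$.
- A corruption that moves attributes depending on their current value can prevent learning. Laziness restores learnability, with exponent $1/4$.
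- Among families built from a prescribed set of chains, the lazy rate is the slowest possible rate of learning.

### 6.1 Limitations and Future Work

We assume independent examples and a kernel that is exactly the same at each step. The hard instances vary irregularly with the attribute, so smoothness assumptions may improve the rates. The exact rates require $n$ to be polynomially large in $d$ and, in row II, in $K$. We have not determined the dependence on $K$ in row I, or studied the computational cost of minimizing a risk with signed weights.

## Appendix A. Proof for the Types in Row I

For these types, each risk satisfies a linear recurrence of bounded order. Denoising a sequence with an unknown recurrence goes back to Goldenshluger and Nemirovski (1997). Proposition 6 lets us avoid any logarithmic loss.

**Proposition 13.** *For the types in row I and their lazy versions, $\mathcal E_n\le C_K\sqrt{d/n}$.*

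*Proof.* Let $\Lambda$ be the set of eigenvalues of stochastic matrices of size $K^2$, and let $N_0=K^2+1$. Each kernel in row I is annihilated by a monic polynomial of degree at most $N_0$ with roots in $\Lambda$:

- For $\lambda\colon Y\rightsquigarrow Y$ alone, use the Cayley–Hamilton theorem.
- For $\lambda\colon X\rightsquigarrow Y$ alone, $\kappa^2=\kappa$.
- For $\tau\colon Y\rightsquigarrow X$, write $\kappa=\kappa_1\kappa_2$, where $\kappa_1$ outputs the old and new labels, and $\kappa_2$ draws the new attribute and discards the old label. If $\chi$ is the characteristic polynomial of the matrix $\kappa_2\kappa_1$, then $\kappa\chi(\kappa)=\kappa_1\chi(\kappa_2\kappa_1)\kappa_2=0$.

Passing to the lazy version replaces each root $\xi$ by $(1+\xi)/2\in\Lambda$. So each sequence $(P_t\ell_h)_t$ lies in the set $\mathcal V$ of real sequences that satisfy a recurrence of order at most $N_0$ with roots in $\Lambda$.

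Let $q=(3K^2)!$. For nonzero $\xi\in\Lambda$, apply Proposition 6(1) with $z=\xi/|\xi|$ and $\delta=1-|\xi|$. This gives

$$|1-\xi^q|\le C_K(1-|\xi|), \tag{7}$$

which also holds for $\xi=0$.

Put $N=\lfloor n/(2qN_0)\rfloor$. The claim is trivial if $N=0$. Let $b$ be a difference of two members of $\mathcal V$. It satisfies a recurrence with roots $\xi_1,\dots,\xi_J\in\Lambda$, where $J\le2N_0$. The polynomial

$$u^n\prod_{j=1}^J\Big(1-\frac1N\sum_{k=1}^N(\xi_j/u)^{qk}\Big)=u^n-\sum_{k\ge1}g_ku^{n-qk}$$

is divisible by $\prod_j(u-\xi_j)$. Hence $b_n=\sum_kg_kb_{n-qk}$.

Each sequence $k\mapsto N^{-1}\xi_j^{qk}\mathbf 1\{1\le k\le N\}$ has $\ell^1$ norm at most one and, by (7), total variation at most $C_K/N$. The sequence $g$ is a signed sum of fewer than $2^J$ convolutions of these, so its total variation is at most $C_K/n$. Summation by parts gives

$$|b_n|\le\frac{C_K}n\|b\|_*,\qquad\text{where }\ \|b\|_*=\max_{m\le n/q}\Big|\sum_{k=1}^mb_{n-qk}\Big| .$$

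For each $h$, choose $\hat a^h\in\mathcal V$ whose $\|\cdot\|_*$ distance to the observed losses $(\ell_h(\mathsf Z_t))_{t<n}$ is within $1$ of the infimum. Let this choice depend only on those losses. Then

$$|\hat a_n^h-P_n\ell_h|\le\frac{C_K}n\Big(1+2\big\|(\ell_h(\mathsf Z_t)-P_t\ell_h)_t\big\|_*\Big).$$

By symmetrization, Lévy's maximal inequality and (1), the supremum of the last seminorm over $h$ has expectation at most $C\sqrt{dn}$. Outputting a minimizer of $\hat a_n^h$ proves the claim. ∎
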